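\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newcommand{\bs}{\boldsymbol}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\df}{\mathrm{df}}
\newcommand{\FV}{\mathrm{FV}}
\newcommand{\eps}{\varepsilon}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\title{\bf A Lindeberg condition for the functional variance in overparameterized linear models and neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the bias of the functional variance, the penalty term of the widely applicable information criterion, as an estimator of the Gibbs generalization gap. We first prove a finite-sample inequality with absolute constants that holds for every regression model, prior and design, with errors of finite variance. It shows that the relative bias vanishes under a Lindeberg condition on the posterior. For overparameterized linear regression, we then identify the leading bias. We find that the unbiasedness theorem of Okuno and Yano is false as stated, give a necessary and sufficient condition for asymptotic unbiasedness in its setting, and, for diagonal covariances, improve its rate from $n^{-1/2}$ to the optimal $n^{-1}$. Lastly, we verify the Lindeberg condition, without linearization, for overparameterized ReLU and tanh networks of any fixed depth that learn a fixed teacher network.
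\end{abstract}

\noindent{\it Keywords:} Bayesian inference, Information criteria, Neural networks, Overparameterization, Stein's method.

\section{Introduction}

Models with more parameters than observations are now routine, and their training loss can be much smaller than their loss on new outcomes. The expected difference between the two is the \textit{generalization gap}. An estimator of this gap is most useful when it requires neither refitting nor the inversion of a large matrix.

The functional variance (FV) is such an estimator. It is the sum of the posterior variances of the sample-wise log-likelihoods. \citet{W10a} justified it for analytic models of fixed dimension, including singular ones; see also \citet{W10b} for regression with Gaussian errors. \citet{IY22} extended the approach to general losses, assuming that certain third posterior cumulants are negligible. Limitations are also known. Strong priors cause a bias \citep{N21,IY22}, and \citet{S22} examined the breakdown of FV in high dimensions through approximate message passing.

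For overparameterized models, the closest result is that of \citet{OY23}, hereafter OY. Their main theorem concerns linear regression with Gaussian covariates and a Gaussian prior. It asserts that the bias of FV is of order $n^{-1/2}$ when the covariance matrix has bounded trace and the coefficients are $O(p^{-1/2})$. They also apply FV to neural networks, supported by a linearization heuristic and by experiments.

Our contributions are the following.
\begin{itemize}
\item \emph{Arbitrary models:} We bound the bias of FV by a small multiple of the gap plus a Lindeberg sum (Theorem~\ref{thm:main}). The model need not be linear, smooth or identifiable, and the prior is arbitrary.
\item \emph{Sharp theory for linear models:} We obtain the leading bias for non-Gaussian covariates with no trace condition (Theorem~\ref{thm:linear}). This yields a counterexample to the theorem of OY, its exact correction, and the optimal rate (Corollary~\ref{cor:OY}).
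\item \emph{Neural networks:} We prove that the relative bias vanishes polynomially fast for overparameterized deep networks under the isotropic prior of OY (Theorem~\ref{thm:nn}). For smooth activations, we also bound the absolute bias.
\end{itemize}

Section~\ref{sec:general} states the general inequality. Section~\ref{sec:over} treats linear models and neural networks, and Section~\ref{sec:conclusion} concludes. All proofs are in the supplementary material.

\section{Theoretical results for general regression models}
\label{sec:general}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix.

\subsection{Problem setting}

Given covariates $\bs X=(\bs x_1,\ldots,\bs x_n)^\top$, we observe
\[
y_i=\mu(\bs x_i)+\eps_i\qquad(i=1,\ldots,n),
\]
where the errors are independent with mean zero and variance $\sigma_0^2\in(0,\infty)$. Let $g_{\bs\theta}$ be any measurable family of regression functions, and let $\pi$ be any prior probability measure. Both may depend on $n$ and $\bs X$. With $f(y\mid\bs x,\bs\theta)$ the density of $N(g_{\bs\theta}(\bs x),\sigma_0^2)$, the quasi-posterior is
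\[
\Pi(\diff\bs\theta\mid\bs y)\propto\prod_{i=1}^nf(y_i\mid\bs x_i,\bs\theta)\,\pi(\diff\bs\theta).
\]
Let $\bs y^*$ be an independent copy of $\bs y$ given $\bs X$, with errors $\eps_i^*$. Following OY, we define the Gibbs generalization gap and the functional variance by
\begin{align*}
\Delta&:=\frac1{2\sigma_0^2}\sum_{i=1}^n\E\big[\{y_i^*-g_{\bs\theta}(\bs x_i)\}^2-\{y_i-g_{\bs\theta}(\bs x_i)\}^2\big],\\
\FV&:=\sum_{i=1}^n\V_{\bs\theta}[\log f(y_i\mid\bs x_i,\bs\theta)].
\end{align*}
Here $\E$ averages over $\bs y$, $\bs y^*$ and $\bs\theta\sim\Pi(\cdot\mid\bs y)$ with $\bs X$ fixed, and $\V_{\bs\theta}$ is the quasi-posterior variance. The symbols $\E_{\bs X}$ and $\Prob_{\bs X}$ refer to the covariates.

\subsection{Bias of the functional variance}

Put
\[
u_i:=\frac{g_{\bs\theta}(\bs x_i)-\mu(\bs x_i)}{\sigma_0},\qquad
\omega_i:=1+\frac{|\eps_i|+|\eps_i^*|}{\sigma_0},\qquad
Z_i:=|u_i|(\omega_i+|u_i|).
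\]
The variable $Z_i$ bounds the $i$-th log-likelihood ratio between $g_{\bs\theta}$ and $\mu$, at both $y_i$ and $y_i^*$. Define the Lindeberg sums
\[
L_k(\delta):=\sum_{i=1}^n\E\big[Z_i^{2k}\ind\{Z_i>\delta\}\big]\qquad(k=1,2).
\]
The following is our main theorem; see Supplement~\ref{sec:proofmain} for the proof.

\begin{theorem}\label{thm:main}
Let $k=1$, or let $k=2$ and assume that the third moment of each error exists and is zero. For every $\delta\in[0,1]$ with $L_k(\delta)<\infty$, we have $0\le\Delta<\infty$ and
\begin{equation}\label{eq:main}
\big|\E[\FV]-\Delta\big|\le120\,\delta^k\Delta+452\,L_k(\delta).
\end{equation}
In particular, along any sequence of problems with $\Delta>0$,
\[
\frac{L_1(\delta)}{\Delta}\to0\ \text{ for every }\delta>0
\qquad\Longrightarrow\qquad\frac{\E[\FV]}{\Delta}\to1.
\]
\end{theorem}

The number of parameters does not appear in \eqref{eq:main}. The parameter need not concentrate, the quasi-posterior need not be close to Gaussian, and $\Delta$ may diverge. Only the accuracy of the fitted values matters. For $k=2$, the choice $\delta=0$ bounds the absolute bias by $452\sum_i\E[Z_i^4]$, which vanishes when the $Z_i$ are $o(n^{-1/4})$ in fourth mean.

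The proof regards the quasi-posterior law of $u_i$ as an exponential family whose natural parameter is $\eps_i/\sigma_0$. Its key ingredient is the next lemma, which controls an entire path in this family through its two endpoints.

For a probability measure $\nu$ on $\mathbb R$, let $\langle\cdot\rangle_t$ denote the expectation over independent draws $u,u'$ from $\nu_t(\diff u)\propto e^{tu-u^2/2}\nu(\diff u)$. Let $m(t)$ and $v(t)$ be the mean and variance of $u$, and let $c(t)$ be the covariance of $u$ and $u^2$. Set
\[
w:=\max\{|u|,|u'|\},\qquad A_j(t):=\tfrac12\langle(u-u')^2w^j\rangle_t.
\]

\begin{lemma}\label{lem:key}
Let $r\ge0$. We have $m'=v$ and
\begin{gather}
|v'|\le6A_1,\qquad|c'|\le10A_2,\qquad|v''|\le24A_2,\label{eq:deriv}\\
\tfrac14\V_{\nu_t}[u^2]\le A_2(t)\le r^2v(t)+4\langle u^4\ind\{|u|>r\}\rangle_t.\label{eq:point}
\end{gather}
For an interval $I=[t_1,t_2]$ of length $|I|$, let $\Gamma:=\int_Iv$ and $T_j:=\sum_{l=1}^2\langle|u|^j\ind\{|u|>r\}\rangle_{t_l}$. Then
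\begin{equation}\label{eq:int}
\int_IA_1\le r\Gamma+2T_2,\qquad
\int_IA_2\le r^2\Gamma+\min\{2T_3,\,4|I|T_4\}.
\end{equation}
\end{lemma}

\begin{remark}[Sharpness]
Both powers of $\delta$ in \eqref{eq:main} are optimal. Let $\sigma_0=1$, and take the prior under which $u_i=\lambda U_i$ with bounded i.i.d.\ $U_i$. For bounded i.i.d.\ errors and small $\lambda>0$, the sum $L_k(\delta)$ is zero when $\delta$ is a large enough constant multiple of $\lambda$.

If $U_i$ and $\eps_i$ are uniform on $\{-1,1\}$, then $\Delta=n\lambda\tanh\lambda$ and $\FV=n\lambda^2/\cosh^2\lambda$. The relative bias is thus $-2\lambda^2/3+O(\lambda^4)$. This also shows that the threshold $n^{-1/4}$ cannot be improved.

If instead both variables have non-zero third cumulants $\kappa_3$, then \eqref{eq:split} and \eqref{eq:taylor} below give $\Delta\asymp n\lambda^2$ and a bias of $\frac12n\lambda^3\kappa_3(\eps_1)\kappa_3(U_1)+O(n\lambda^4)$.
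\end{remark}

\section{Overparameterized models}
\label{sec:over}

\subsection{Leading bias in linear models}

Let $\mu(\bs x)=\bs x^\top\bs\beta_0$ and $g_{\bs\beta}(\bs x)=\bs x^\top\bs\beta$. As in OY, the prior is
\begin{equation}\label{eq:prior}
N_p\big(\bs0,\{\sigma_0^2/(\alpha n)\}\bs I_p\big),\qquad\alpha>0.
\end{equation}
The quasi-posterior is then explicit, and we can determine the bias itself. Let the rows of $\bs X$ be i.i.d.\ copies of a vector $\bs x$ with finite fourth moments. Write $\bs\Sigma:=\E_{\bs X}[\bs x\bs x^\top]\ne\bs0$ and $\bs\Sigma_\alpha:=\bs\Sigma+\alpha\bs I_p$, and define
\begin{gather*}
q:=\bs x^\top\bs\Sigma_\alpha^{-1}\bs x,\qquad
\tilde q:=\bs x^\top\bs\Sigma\bs\Sigma_\alpha^{-2}\bs x,\qquad
e:=\alpha\sigma_0^{-1}\bs x^\top\bs\Sigma_\alpha^{-1}\bs\beta_0,\\
S:=\E_{\bs X}[qe^2],\qquad V:=n^{-1}\E_{\bs X}\big[q(\tfrac32q-\tilde q)\big].
\end{gather*}
The next theorem and its corollary are proved in Supplement~\ref{sec:prooflinear}.

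\begin{theorem}\label{thm:linear}
For all $n,p,\alpha,\bs\beta_0$ and $t>0$,
\begin{equation}\label{eq:tail}
\Prob_{\bs X}\big(|\E[\FV]-\Delta|>t\big)\le\frac{8S+12V}{t}+8V.
\end{equation}
Let $n\to\infty$, with all other quantities allowed to vary. If $V\to0$, and if $q^2/\E_{\bs X}[q^2]$ and $qe^2/S$ are uniformly integrable (with $0/0:=0$), then
\begin{equation}\label{eq:expansion}
\E[\FV]-\Delta=\{1+o_{\Prob}(1)\}S-\{1+o_{\Prob}(1)\}V.
\end{equation}
For $\bs x\sim N_p(\bs0,\bs\Sigma)$, the uniform integrability always holds, and
\begin{equation}\label{eq:gauss}
S=\frac{\df_1r_1+2r_2}{\sigma_0^2},\qquad
V=\frac{\frac32\df_1^2+3\df_2-\df_1\df_2-2\df_3}{n},
\end{equation}
where $\df_j:=\tr\{\bs\Sigma^j\bs\Sigma_\alpha^{-j}\}$ and $r_j:=\alpha^2\bs\beta_0^\top\bs\Sigma^j\bs\Sigma_\alpha^{-j-1}\bs\beta_0$.
\end{theorem}

Theorem~1 of OY assumes centered Gaussian covariates, $p\ge n$, and the boundedness of (C1) $\xi:=\tr\{\bs\Sigma\}$ and (C2) $b:=p^{1/2}\|\bs\beta_0\|_\infty$. It asserts that $\E[\FV]-\Delta=O_{\Prob}(n^{-1/2})$.

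\begin{corollary}\label{cor:OY}
Assume centered Gaussian covariates and (C1), and fix $\alpha$ and $\sigma_0$.
\begin{enumerate}
\item[(i)] $\E[\FV]-\Delta\to0$ in probability if and only if $\xi\,\bs\beta_0^\top\bs\Sigma\bs\beta_0\to0$.
\item[(ii)] If $\bs\Sigma$ is diagonal, $p\ge n$ and (C2) holds, then $\E[\FV]-\Delta=O_{\Prob}(n^{-1})$. This order is exact when $\bs\beta_0=\bs0$ and $\inf\xi>0$.
\item[(iii)] If $\bs\beta_0=p^{-1/2}(1,\ldots,1)^\top$ and $\bs\Sigma=\bs\beta_0\bs\beta_0^\top$, then $\xi=b=1$, but
\[
\E[\FV]-\Delta\to\frac{3\alpha^2}{\sigma_0^2(1+\alpha)^3}>0\quad\text{in probability}.
\]
\end{enumerate}
\end{corollary}

Part (iii) contradicts Theorem~1 of OY as stated in the arXiv version. The third step in the proof of their Theorem~3 uses $\|\bs V^\top\bs\beta_0\|_\infty\le\|\bs\beta_0\|_\infty$, where $\bs V$ contains the right singular vectors of $\bs X$. In (iii), the two sides are $1$ and $p^{-1/2}$.

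By (i), with $\alpha$ fixed and $\xi\asymp1$, FV is asymptotically unbiased only when the signal disappears. A non-vanishing signal is allowed if $\alpha$ decreases. Indeed, $r_1\le\alpha\|\bs\beta_0\|^2/4$, so for Gaussian covariates and bounded $\|\bs\beta_0\|/\sigma_0$ it suffices that $\alpha\,\df_1+\df_1^2/n\to0$.

\begin{remark}[The experiments of OY]
Theorem~\ref{thm:linear} does not need (C1). For Gaussian covariates with $\bs\Sigma=\mathrm{diag}(1,1/2,\ldots,1/p)$, $p\asymp n$, fixed $\alpha$ and (C2), it gives a bias of $O_{\Prob}(n^{-1}\log^2n)$. This is the spectrum of the third experiment of OY, which their theory does not cover.

For the spectrum of their first experiment, averaging \eqref{eq:gauss} over their law of $\bs\beta_0$ gives $S-V\approx-58.0/n$. At $n=100,200,300,400$, this is $-0.580$, $-0.290$, $-0.193$, $-0.145$, while their Table~1 shows $-0.564$, $-0.281$, $-0.189$, $-0.145$. Their design has prescribed singular values, so the comparison is only illustrative.
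\end{remark}

\subsection{Application to neural networks}

For $\bs x\in[0,1]^d$, consider the network with $D$ hidden layers
\[
\bs h_0=\bs x,\qquad\bs h_l=\phi(\bs W_l\tilde{\bs h}_{l-1})\in\mathbb R^{M_l}\quad(1\le l\le D),\qquad
g_{\bs\theta}(\bs x)=\bs W_{D+1}\tilde{\bs h}_D,
\]
where $\tilde{\bs h}:=(\bs h^\top,1)^\top$. The activation $\phi$ acts entry-wise, is Lipschitz, and satisfies $\phi(0)=0$. We call it \emph{smooth} if it has bounded derivatives of every positive order. Thus ReLU is allowed, and tanh is smooth.

The vector $\bs\theta\in\mathbb R^p$ of all weights has the prior \eqref{eq:prior} with $\alpha=n^{-a}$, $0<a<1$. The covariates are i.i.d.\ with a density bounded below on $[0,1]^d$, and the errors are i.i.d. The function $\mu$ is a network (the teacher) with the same depth and activation, and with widths at most $M_1,\ldots,M_D$. The teacher, the two distributions, $d$, $D$ and $a$ are fixed, while the widths may grow. We assume the following for some constant $K>0$.
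\begin{enumerate}
\item[(A1)] Either (a) the errors have all moments and $a<2/\{2+d(D+3)\}$, or (b) $\E[e^{t\eps_1}]\le e^{\sigma_0^2t^2/2}$ for all $t\in\mathbb R$.
\item[(A2)] Either (a) $\max_lM_l\le K\alpha n$ and $a\le1/2$, or (b) $D=1$, $\phi$ is smooth, and $M_1\le n^K$.
\end{enumerate}

\begin{theorem}\label{thm:nn}
Assume (A1) and (A2). Let $k=2$ if $\E[\eps_1^3]=0$, and $k=1$ otherwise. Let $\gamma:=a/2$ if $\phi$ is smooth, and $\gamma:=\min\{a,1/(d+1)\}/(d+2)$ otherwise. For every $\eta>0$, with $\Prob_{\bs X}$-probability tending to one,
\begin{equation}\label{eq:rel}
\left|\frac{\E[\FV]}{\Delta}-1\right|\le n^{-k\gamma+\eta}.
\end{equation}
If $\phi$ is smooth, we also have, with probability tending to one,
\begin{equation}\label{eq:abs}
\big|\E[\FV]-\Delta\big|\le n^{\{1-(k+1)a\}/2+\eta}.
\end{equation}
\end{theorem}

Supplement~\ref{sec:proofnn} contains the proof. Condition (A1b) includes Gaussian, uniform and Rademacher errors, and it implies $k=2$. Condition (A2a) says that the prior variance is at most of the customary order $1/\text{width}$. For $D\ge2$, it permits $p\asymp n^{2-2a}$, which is nearly quadratic in $n$ for small $a$.

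For example, with Gaussian errors and $1/3<a<1/2$, deep tanh networks with $p\gg n$ have vanishing absolute bias. Condition (A2b) covers the architecture in the experiments of OY, with an intercept added, at any polynomial width. There the rate in \eqref{eq:abs} approaches $n^{-1}$ as $a\uparrow1$.

\subsection{Comparison to the existing results}

For Gaussian errors, Stein's identity expresses $\Delta$ through the posterior variances of the fitted values, as in \citet{W10b}. We replace it by the two-copy identity underlying the zero-bias transformation \citep{GR97}. \citet{FGRS22} used that transformation to extend Stein's risk estimate beyond Gaussian errors.

\citet{IY22} differentiate the posterior with respect to the weight of one observation, and their target is the risk at a new covariate. They assume that the remainder is negligible uniformly along the resulting path. We differentiate with respect to the outcome. Lemma~\ref{lem:key} then removes the need for any assumption along the path, and it bounds the remainder relative to $\Delta$. The relative bound is what allows slow contraction rates in Theorem~\ref{thm:nn}.

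The contraction step follows the prior-mass and sieve method \citep{GV17}, with an interpolation to the uniform norm as in \citet{GN11}. Contraction rates for other network priors are given by \citet{KK24} and \citet{CE24}. We know of no earlier proof that FV estimates the gap of an overparameterized non-linear network.

\section{Conclusion}
\label{sec:conclusion}

A Lindeberg condition on the quasi-posterior makes the relative bias of FV vanish in any regression model. We verified this condition for overparameterized neural networks, and we corrected and sharpened the theory for linear models. Our results concern the mean of FV under the exact quasi-posterior, so they do not include the error of a Langevin sampler. We do not claim that the exponents in Theorem~\ref{thm:nn} are optimal, and that theorem does not cover a growing input dimension.

\clearpage
\appendix
\noindent{\Large\bf Supplementary material}

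\medskip\noindent
In all proofs, $\eps_i$ and $\eps_i^*$ denote the errors divided by $\sigma_0$, so that they have variance one.

\section{Proof of the main theorem}
\label{sec:proofmain}

We prove Lemma~\ref{lem:key} first and then apply it to each observation.

\subsection{Proof of Lemma~\ref{lem:key}}

The factor $e^{-u^2/2}$ justifies differentiation under the integral. For measurable $F$ of polynomial growth,
\[
\frac{\diff}{\diff t}\langle F(u,u')\rangle_t=\langle F(u,u')(u+u'-2m)\rangle_t.
\]
Hence $m'=v$. Since $v=\frac12\langle(u-u')^2\rangle$ and $c=\frac12\langle(u-u')^2(u+u')\rangle$, we also get
\begin{align*}
v'&=\tfrac12\langle(u-u')^2(u+u'-2m)\rangle,\\
c'&=\tfrac12\langle(u-u')^2(u+u')(u+u'-2m)\rangle,\\
v''&=\tfrac12\langle(u-u')^2\{(u+u'-2m)^2-2v\}\rangle.
\end{align*}
Using $|u+u'|\le2w$ gives
\[
|v'|\le2A_1+2|m|v,\qquad|c'|\le6A_2+2m^2v,\qquad|v''|\le8A_2+8\langle u^2\rangle v.
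\]
For every constant $z$, we have $v\le\langle(u-z)^2\rangle$. Therefore $\langle|u|^j\rangle v\le\langle|u'|^j(u-u')^2\rangle\le2A_j$, and \eqref{eq:deriv} follows.

For \eqref{eq:point}, use $\V_{\nu_t}[u^2]=\frac12\langle(u-u')^2(u+u')^2\rangle\le4A_2$. Then split $A_2$ according to whether $w\le r$, and bound $(u-u')^2$ by $4w^2$ on $\{w>r\}$.

Next let $\psi(u):=u|u|^j\ind\{|u|>r\}$. We claim that
\[
\{\psi(u)-\psi(u')\}(u-u')\ge\tfrac12(u-u')^2w^j\ind\{w>r\}.
\]
Both sides vanish if $w\le r$. Otherwise, by symmetry, we may assume $u=w>r$. If $u'\ge0$, then $\psi(u')\le u'u^j$, so $\psi(u)-\psi(u')\ge u^j(u-u')$. If $u'<0$, then $\psi(u)-\psi(u')\ge u^{j+1}\ge u^j(u-u')/2$. This proves the claim, and thus
\[
A_j(t)\le r^jv(t)+2\frac{\diff}{\diff t}\langle\psi(u)\rangle_t.
\]
Integration gives $\int_IA_j\le r^j\Gamma+2T_{j+1}$.

Finally, $\langle u^4\ind\{u>r\}\rangle_t$ is non-decreasing in $t$, because its derivative is the covariance of two non-decreasing functions of $u$. Likewise, $\langle u^4\ind\{u<-r\}\rangle_t$ is non-increasing. Their sum is therefore at most $T_4$ on $I$. Integrating \eqref{eq:point} gives the remaining bound in \eqref{eq:int}. \qed

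\subsection{Proof of Theorem~\ref{thm:main}}

\textbf{The first step: Reduction to one observation.}
Since $L_k(\delta)<\infty$, each $\E[Z_i^2]$ is finite. Hence $\Delta$ and $\E[\FV]$ are finite, and $\Delta=\sum_i\E[\eps_iu_i]$.

Fix $i$, condition on $(\eps_j)_{j\ne i}$, and drop the index $i$. All expectations in the rest of the proof are conditional. Let $\nu$ be the law of $u_i$ under the quasi-posterior that omits observation $i$. It does not depend on $(\eps,\eps^*)$, and the full quasi-posterior law of $u_i$ is $\nu_\eps$.

The observation contributes $G:=\E[\eps m(\eps)]$ to the gap. Its log-likelihood is $\eps u-u^2/2$ up to a term free of $u$. Its contribution to the bias is therefore $R_1-R_2+R_3$, where
\begin{equation}\label{eq:split}
R_1:=\E[\eps\{\eps v(\eps)-m(\eps)\}],\qquad R_2:=\E[\eps c(\eps)],\qquad R_3:=\tfrac14\E\big[\V_{\nu_\eps}[u^2]\big].
\end{equation}

Let $I$ be the interval with endpoints $\eps$ and $\eps^*$. If $F$ is continuously differentiable and $\E[(1+|\eps|)|F(\eps)|]<\infty$, then independence and $\E[\eps]=0$ give
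\begin{equation}\label{eq:stein}
\E[\eps F(\eps)]=\tfrac12\E[(\eps-\eps^*)\{F(\eps)-F(\eps^*)\}]=\tfrac12\E\Big[|I|\int_IF'\Big].
\end{equation}
Because $\E[Z^2]<\infty$, this applies to $m(t)$, $c(t)$ and $tv(t)$. In particular, $G=\frac12\E[|I|\Gamma]\ge0$.

We use Lemma~\ref{lem:key} with $r=\delta/\omega$. Note that $r\le\delta$, that $|I|\le\omega$, and that $|t|\le\omega$ on $I$. Put $\ell_j:=\E[Z^{2j}\ind\{Z>\delta\}]$. The event $|u|>r$ implies $Z>\delta$, and $\omega$ is symmetric in $(\eps,\eps^*)$. Hence
\[
\E[\omega^2T_2]\le2\ell_1,\qquad\E[\omega T_3]\le2\ell_1,\qquad\E[\omega^4T_4]\le2\ell_2.
\]
We also have $\delta^2\ell_1\le\ell_k$ and $u^4\le Z^{2k}$.

\textbf{The second step: Bounds for $R_2$ and $R_3$.}
By \eqref{eq:stein}, \eqref{eq:deriv} and \eqref{eq:int},
\[
|R_2|\le5\E\Big[|I|\int_IA_2\Big]\le10\delta^2G+40\ell_k.
\]
Since $\E[|I|^2\mid\eps]=\eps^2+1\ge1$ and $|I|v(\eps)\le\Gamma+|I|\int_I|v'|$, we have
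\begin{equation}\label{eq:variance}
\E[v(\eps)]\le\E\big[|I|\Gamma+6|I|^2(r\Gamma+2T_2)\big]\le14G+24\ell_1.
\end{equation}
Together with \eqref{eq:point}, this gives
\[
R_3\le\delta^2\E[v(\eps)]+4\ell_k\le14\delta^2G+28\ell_k.
\]

\textbf{The third step: Bound for $R_1$.}
Let $F(t):=tv(t)-m(t)$, so that $F'(t)=tv'(t)$. For $k=1$, \eqref{eq:stein} yields
\[
|R_1|\le3\E[\omega|I|(r\Gamma+2T_2)]\le6\delta G+12\ell_1.
\]
For $k=2$, we use the expansion
\begin{equation}\label{eq:taylor}
F(\eps)=F(0)+\tfrac12v'(0)\eps^2+\tfrac12\int_0^\eps(\eps^2-t^2)v''(t)\,\diff t.
\end{equation}
As $\E[\eps]=\E[\eps^3]=0$, the first two terms do not contribute to $R_1$. Thus $|R_1|\le\int_{\mathbb R}\chi(t)|v''(t)|\,\diff t$, where
\[
\chi(t):=\tfrac12\E\big[|\eps|(\eps^2-t^2)\ind\{t\text{ lies between }0\text{ and }\eps\}\big].
\]
We show that
\begin{equation}\label{eq:chi}
\chi(t)\le2\E[\omega^2|I|\ind\{t\in I\}]\qquad(t\ne0).
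\end{equation}
By reflection, assume $t>0$. If $\Prob(\eps^*\le t)\ge1/2$, then
\[
\chi(t)\le\E[\eps^2(\eps-t)\ind\{\eps>t\}]\le2\E[\eps^2(\eps-\eps^*)\ind\{\eps^*\le t<\eps\}].
\]
Otherwise $\Prob(\eps^*>t)>1/2$, and the vanishing third moment gives
\[
\chi(t)\le\tfrac12\E[\eps^3\ind\{\eps>0\}]=\tfrac12\E[|\eps|^3\ind\{\eps<0\}]\le\E[|\eps|^3\ind\{\eps<0<t<\eps^*\}].
\]
On the last event, $|\eps|\le|I|$ and $t\in I$. So \eqref{eq:chi} holds in both cases. Tonelli's theorem and Lemma~\ref{lem:key} now give
\[
|R_1|\le48\E\big[\omega^2|I|(r^2\Gamma+4|I|T_4)\big]\le96\delta^2G+384\ell_2.
\]

For either $k$, we have shown $|R_1-R_2+R_3|\le120\delta^kG+452\ell_k$. Averaging over the other errors and summing over $i$ proves \eqref{eq:main}. For the last assertion, divide by $\Delta$, pass to the limit along the sequence, and let $\delta\downarrow0$. \qed

\section{Proofs for linear models}
\label{sec:prooflinear}

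\subsection{Proof of Theorem~\ref{thm:linear}}

Let $\bs H:=\bs X(\bs X^\top\bs X+n\alpha\bs I)^{-1}\bs X^\top$, $h_i:=H_{ii}$ and $\bs\rho:=(\bs I-\bs H)\bs X\bs\beta_0/\sigma_0$. Under the quasi-posterior, $\bs x_i^\top\bs\beta\sim N((\bs H\bs y)_i,\sigma_0^2h_i)$. Hence $\Delta=\sum_ih_i$ and $\FV=\sum_i\{h_i(\bs y-\bs H\bs y)_i^2/\sigma_0^2+h_i^2/2\}$. Taking expectations recovers Lemma~2 of OY:
\[
\E[\FV]-\Delta=\hat S-\hat V,\qquad\hat S:=\sum_ih_i\rho_i^2,\qquad\hat V:=\sum_ih_i\{\tfrac32h_i-(\bs H^2)_{ii}\}.
\]
Here $0\le(\bs H^2)_{ii}\le h_i\le1$. Define
\begin{gather*}
\bs z_i:=\bs\Sigma_\alpha^{-1/2}\bs x_i,\qquad\bs w:=\alpha\sigma_0^{-1}\bs\Sigma_\alpha^{-1/2}\bs\beta_0,\\
\bs B:=\bs\Sigma\bs\Sigma_\alpha^{-1},\qquad\bs R:=n^{-1}\sum_i\bs z_i\bs z_i^\top-\bs B.
\end{gather*}
Then $q_i=\|\bs z_i\|^2$, $\tilde q_i=\bs z_i^\top\bs B\bs z_i\in[0,q_i]$ and $e_i=\bs z_i^\top\bs w$. With $\bs Q:=(\bs I+\bs R)^{-1}$,
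\begin{equation}\label{eq:resolvent}
h_i=\frac{\bs z_i^\top\bs Q\bs z_i}{n},\qquad
(\bs H^2)_{ii}=\frac{\bs z_i^\top\bs Q(\bs B+\bs R)\bs Q\bs z_i}{n},\qquad
\rho_i=e_i-\bs z_i^\top\bs Q\bs R\bs w.
\end{equation}
The independence of the rows gives
\[
\E_{\bs X}\|\bs R\|_{\mathrm F}^2\le n^{-1}\E_{\bs X}[q^2]\le2V,\qquad\E_{\bs X}\|\bs R\bs w\|^2\le S/n.
\]

\textbf{The first step: Tail bound.}
The event $\|\bs R\|\le1/2$ has probability at least $1-8V$. On this event $h_i\le2q_i/n$, and, since $\bs B\preceq\bs I$,
\begin{equation}\label{eq:rho}
\sum_i(\rho_i-e_i)^2\le n(\bs R\bs w)^\top\bs Q\bs R\bs w\le2n\|\bs R\bs w\|^2.
\end{equation}
Consequently, on the same event,
\[
0\le\hat S\le\frac4n\sum_iq_ie_i^2+4n\|\bs R\bs w\|^2,\qquad0\le\hat V\le\frac6{n^2}\sum_iq_i^2.
\]
These upper bounds have expectations at most $8S$ and $12V$. Markov's inequality proves \eqref{eq:tail}.

\textbf{The second step: Expansion.}
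If $V\to0$, then $\|\bs R\|=o_{\Prob}(1)$ and $\max_ih_i\le(\sum_ih_i^2)^{1/2}=o_{\Prob}(1)$. By \eqref{eq:resolvent},
\[
\hat V=n^{-2}\sum_iq_i(\tfrac32q_i-\tilde q_i)+o_{\Prob}(V).
\]
If $S=0$, then $e_i=0$ and $\bs R\bs w=\bs0$ almost surely, so $\hat S=0$. Otherwise, \eqref{eq:rho} gives $\sum_ih_i(\rho_i-e_i)^2=o_{\Prob}(S)$, and the Cauchy--Schwarz inequality yields
\[
\hat S=n^{-1}\sum_iq_ie_i^2+o_{\Prob}(S).
\]
The weak law of large numbers for uniformly integrable, row-wise i.i.d.\ arrays proves \eqref{eq:expansion}.

In the Gaussian case, $q^2$ and $qe^2$ are non-negative polynomials of degree four in a Gaussian vector. By hypercontractivity, their $L^2$ norms are at most an absolute constant times their means. This gives the uniform integrability. Formula \eqref{eq:gauss} follows from the identity
\[
\E_{\bs X}[(\bs z^\top\bs A_1\bs z)(\bs z^\top\bs A_2\bs z)]=\tr\{\bs A_1\bs B\}\tr\{\bs A_2\bs B\}+2\tr\{\bs A_1\bs B\bs A_2\bs B\}
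\]
for $\bs z\sim N_p(\bs0,\bs B)$ and symmetric $\bs A_1,\bs A_2$. \qed

\subsection{Proof of Corollary~\ref{cor:OY}}

Under (C1) with $\alpha$ fixed, we have $\df_1\asymp\xi$ and $r_1\asymp\bs\beta_0^\top\bs\Sigma\bs\beta_0$. Also, $0\le r_2\le\df_1r_1$ and $\df_1^2\le\E_{\bs X}[q^2]\le3\df_1^2$. Hence
\[
S\asymp\xi\,\bs\beta_0^\top\bs\Sigma\bs\beta_0,\qquad V\asymp\xi^2/n.
\]
Part (i) follows from \eqref{eq:expansion}. So does part (ii), because $\bs\beta_0^\top\bs\Sigma\bs\beta_0\le\xi b^2/p$ for diagonal $\bs\Sigma$. For (iii), substitute $\df_1=(1+\alpha)^{-1}$ and $r_j=\alpha^2(1+\alpha)^{-j-1}$ in \eqref{eq:gauss}. \qed

\section{Proof of Theorem~\ref{thm:nn}}
\label{sec:proofnn}

Write $N:=\alpha n=n^{1-a}$, $\tau^2:=\sigma_0^2/N$, $u:=(g_{\bs\theta}-\mu)/\sigma_0$ and $\bs u:=(u(\bs x_i))_{i\le n}$. Set $\Lambda:=1$ under (A2a) and $\Lambda:=n^K$ otherwise. Throughout, $n$ is large, and the positive constants $c$ and $C$ do not depend on $n$, $\bs X$ or the widths.

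Call an integer $s\ge1$ \emph{admissible} if $s=1$ or $\phi$ is smooth. Let $\|\cdot\|_{(s)}$ be the norm of the Sobolev space $W^{s,\infty}([0,1]^d)$. Split the unit cube into $J^d$ equal cubes. Let $\bs P_{s,J}$ be the orthogonal projection of $\mathbb R^n$ onto the vectors obtained by evaluating piecewise polynomials of degree less than $s$ at the covariates. Taylor's theorem gives, for any function $u$,
\begin{equation}\label{eq:approx}
\tr\{\bs P_{s,J}\}\le CJ^d,\qquad\|(\bs I-\bs P_{s,J})\bs u\|\le C\sqrt n\,\|u\|_{(s)}J^{-s}.
\end{equation}

\subsection{Supporting lemma}

\begin{lemma}\label{lem:prior}
Under (A2), the following hold for every design.
\begin{enumerate}
\item[(P1)] There is a constant $C_1$ such that $\pi(\|\bs u\|^2\le C_1N)\ge e^{-C_1N}$.
\item[(P2)] For every admissible $s$ and every $B>0$, there is a constant $C$ such that $\pi(\|u\|_{(s)}>C\Lambda)\le e^{-BN}$.
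\item[(P3)] Under (A1a), some admissible $s_0$ satisfies $\pi(\|u\|_{(s_0)}>\alpha N^{s_0/d})\le e^{-2n}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{The case (A2a).} Set $M_0=d$ and $M_{D+1}=1$. By \citet[Theorem~II.13]{DS01},
\[
\pi\Big(\|\bs W_l\|>\tau\big(\sqrt{M_l}+\sqrt{M_{l-1}+1}+t\big)\Big)\le e^{-t^2/2}.
\]
Suppose that all $\|\bs W_l\|\le R$, where $R\ge1$. Then $\|u\|_{(1)}\le CR^{D+1}$. For smooth $\phi$, the $j$-th derivative of the entry-wise map $\phi$ has Euclidean multilinear norm at most $\sup|\phi^{(j)}|$ in every dimension. The chain rule thus bounds $\|u\|_{(s)}$ in terms of $s$ and $R$, uniformly in the widths.

Taking $t^2$ to be a large multiple of $N$ gives $R=O(1)$ and proves (P2). Taking $t^2=6n$ gives $R=O(\alpha^{-1/2})$. This proves (P3) with $s_0=1$, since (A1a) implies $\alpha^{-(D+1)/2}=o(\alpha N^{1/d})$.

For (P1), pad the teacher with zero weights to obtain $\bs\theta_0=(\bs W_l^0)_l$, and let $Q:=N_p(\bs\theta_0,\tau^2\bs I)$. The layers are independent under $Q$, so
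\[
\E_Q\|\tilde{\bs h}_l\|^2\le1+C(\|\bs W_l^0\|^2+\tau^2M_l)\E_Q\|\tilde{\bs h}_{l-1}\|^2.
\]
These moments are therefore bounded uniformly in $\bs x$. Let $b_l$ be the $Q$-mean squared distance between the pre-activations under $\bs\theta$ and under $\bs\theta_0$, restricted to the teacher's units in layer $l$, and let $b_0:=0$. There are boundedly many such units, and $\bs W_l^0$ reads only the teacher's units and the constant entry. Hence $b_l\le Cb_{l-1}+C\tau^2\E_Q\|\tilde{\bs h}_{l-1}\|^2$, and $b_{D+1}\le C\tau^2$.

It follows that $\E_Q\|\bs u\|^2\le C/\alpha\le CN$, where we used $a\le1/2$. For a large constant $C$, the set $\mathcal A:=\{\|\bs u\|^2\le CN\}$ thus has $Q(\mathcal A)\ge1/2$. The Cauchy--Schwarz inequality gives
\[
Q(\mathcal A)^2\le\pi(\mathcal A)\int\Big(\frac{\diff Q}{\diff\pi}\Big)^2\diff\pi=\pi(\mathcal A)\,e^{\|\bs\theta_0\|^2/\tau^2},
\]
which proves (P1).

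\textbf{The case (A2b).} For $R\ge1$, all weights are at most $R$ in absolute value, except with probability $2pe^{-R^2/(2\tau^2)}$. In that event, $\|u\|_{(s)}\le Cn^KR^{s+1}$. A large constant $R$ gives (P2). The choice $R=C\alpha^{-1/2}$ gives (P3) for large $s_0$, because (A1a) implies $a/2<(1-a)/d$.

For (P1), set aside the teacher's units and the intercept. If necessary, add one unit with zero teacher weights, so that an even number of units remains. With probability at least $e^{-CN}$, the boundedly many weights set aside are all within $1/n$ of their teacher values. They then reproduce $\mu$ with uniform error at most $C/n$.

The remaining units contribute $g'+g''$, where the two halves are i.i.d., symmetric, and independent of the weights set aside. We bound the small-ball probability of this sum by a covering argument, in the spirit of \citet{KL93}. Choose $s$ with $(K+1)d/s<1-a$, and let $J=\lceil n^{(K+1)/s}\rceil$. With probability at least $1/2$, we have $\|g'\|_{(s)}\le Cn^K$. By \eqref{eq:approx}, the evaluation vector $\bs g'$ then lies in a fixed set that is covered by $\exp(CJ^d\log n)\le e^N$ balls of radius $2$.

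Partition this set into at most $e^N$ cells of diameter at most $4$. By the Cauchy--Schwarz inequality, $\bs g'$ and its independent copy $-\bs g''$ fall in the same cell with probability at least $e^{-N}/4$. In that event $\|\bs g'+\bs g''\|\le4$, and (P1) follows.
\end{proof}

\subsection{Verification of the Lindeberg condition}

Call an event \emph{negligible} if its probability under the joint law of $(\bs y,\bs y^*,\bs\theta)$ is $O(n^{-j})$ for every $j$, uniformly over the designs considered. Under (A1), the errors have all moments. The inequalities of \citet{Wh60} give, for $j\ge2$, any fixed vector $\bs b$ and any fixed orthogonal projection $\bs P$,
\begin{equation}\label{eq:whittle}
\E|\bs b^\top\bs\eps|^j\le C_j\|\bs b\|^j,\qquad
\E\big|\|\bs P\bs\eps\|^2-\tr\{\bs P\}\big|^j\le C_j(\tr\{\bs P\})^{j/2}.
\end{equation}
In particular, the events $\|\bs\eps\|^2>2n$ and $\|\bs P\bs\eps\|^2>2\tr\{\bs P\}+N$ are negligible.

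\textbf{The first step: Contraction in the empirical norm.}
The quasi-posterior is proportional to $e^{\zeta}\pi$, where $\zeta:=\bs\eps^\top\bs u-\|\bs u\|^2/2$. Let $\bar{\bs u}$ be the prior mean of $\bs u$ conditional on the set in (P1). Then $\|\bar{\bs u}\|^2\le C_1N$. Jensen's inequality and \eqref{eq:whittle} give, outside a negligible event,
\begin{equation}\label{eq:evidence}
\int e^\zeta\diff\pi\ge\exp\big(\bs\eps^\top\bar{\bs u}-\tfrac32C_1N\big)\ge e^{-2C_1N}.
\end{equation}
For given $s$ and $J$, split $\bs\eps^\top\bs u$ along $\bs P_{s,J}$ and use \eqref{eq:approx}. Outside a negligible event, we obtain for all $\bs\theta$ that
\begin{equation}\label{eq:loglik}
\zeta\le-\tfrac14\|\bs u\|^2+C\big(J^d+N+n\|u\|_{(s)}J^{-s}\big).
\end{equation}

Fix an admissible $s$, and let $\mathcal B$ be the exceptional set in (P2). Under (A1b),
\[
\E\int_{\mathcal B}e^\zeta\diff\pi\le\pi(\mathcal B)\le e^{-BN}.
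\]
Under (A1a), use \eqref{eq:loglik} with $s_0$ and $J=\lceil N^{1/d}\rceil$. It gives $\zeta\le C_2N$ off the exceptional set in (P3), with $C_2$ independent of $B$. On that set, we use $\zeta\le\|\bs\eps\|^2/2\le n$. Thus, outside a negligible event,
\[
\int_{\mathcal B}e^\zeta\diff\pi\le e^{(C_2-B)N}+e^{-n}.
\]
In either case, \eqref{eq:evidence} shows that $\{\bs\theta\in\mathcal B\}$ is negligible when $B$ is large.

Now use \eqref{eq:loglik} with $s$ and $J=\lceil(n\Lambda)^{1/(s+d)}\rceil$, and put $E_n:=N+(n\Lambda)^{d/(s+d)}$. Off $\mathcal B$, the inequality $\|\bs u\|^2>CE_n$ with $C$ large forces $\zeta\le-3C_1N$. By \eqref{eq:evidence}, we conclude that, outside a negligible event,
\begin{equation}\label{eq:contract}
\|u\|_{(s)}\le C\Lambda,\qquad\|\bs u\|^2\le CE_n.
\end{equation}

\textbf{The second step: Contraction in the uniform norm.}
From now on, consider designs for which every axis-parallel cube in $[0,1]^d$ of volume $\upsilon\ge\alpha$ contains at least $cn\upsilon$ covariates. This holds with $\Prob_{\bs X}$-probability tending to one. Indeed, each such cube contains a dyadic cube of volume at least $4^{-d}\upsilon$. There are $O(1/\alpha)$ dyadic cubes to consider, and Chernoff's bound gives a failure probability of at most $e^{-cN}$ for each.

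Define
\[
\delta_0:=C_3\big(\Lambda^{d/s}E_n/n\big)^{s/(2s+d)}.
\]
Fix $0<\eta'<\gamma/2$. Take $s$ large if $\phi$ is smooth, and $s=1$ otherwise. Then $\delta_0\le n^{-\gamma+\eta'}$, and in the smooth case also $E_n\le2N$.

The Gagliardo--Nirenberg inequality on the cube states that
\[
\mathrm{Lip}(u)\le C\|u\|_{(s)}^{1/s}\|u\|_\infty^{1-1/s}.
\]
Suppose that \eqref{eq:contract} holds and $\|u\|_\infty>\delta_0$. Then $|u|\ge\delta_0/2$ on a cube of side $h=c(\delta_0/\Lambda)^{1/s}$ that contains a maximizer of $|u|$. We have
\[
n\delta_0^2h^d=c^dC_3^{2+d/s}E_n.
\]
For large $C_3$, this implies $h^d\ge\alpha$. Summing over the covariates in the cube then contradicts $\|\bs u\|^2\le CE_n$. Hence $\{\|u\|_\infty>\delta_0\}$ is negligible.

\textbf{The third step: Relative bias.}
The event $\max_i\omega_i>n^{\eta'}$ is negligible. With $\delta:=2n^{-\gamma+2\eta'}\le1$, the event $\max_iZ_i>\delta$ is therefore negligible as well.

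For every $\bs\eps$, (P1) gives $\int e^{-\|\bs\eps-\bs u\|^2/2}\diff\pi\ge e^{-\|\bs\eps\|^2-2C_1N}$. Thus
\[
\Pi\big(\|\bs\eps-\bs u\|^2/2>\|\bs\eps\|^2+2C_1N+t\mid\bs y\big)\le e^{-t}\qquad(t>0).
\]
Every moment of $\|\bs u\|$, and hence of $Z_i$, is consequently bounded by a power of $n$. The Cauchy--Schwarz inequality shows that $L_1(\delta)$ and $L_2(\delta)$ are $O(n^{-j})$ for every $j$.

Given all other weights, the output intercept has quasi-posterior variance $\sigma_0^2/\{n(1+\alpha)\}$. Hence $\sum_i\V_{\bs\theta}[u_i]\ge1/2$. Averaging \eqref{eq:variance} over the other errors and summing over $i$ gives $1/2\le14\Delta+24L_1(\delta)$, so $\Delta\ge1/30$. Divide \eqref{eq:main} by $\Delta$ and take $\eta'$ small to obtain \eqref{eq:rel}.

\textbf{The fourth step: Absolute bias.}
Let $\phi$ be smooth, and take $J=\lceil(n\Lambda)^{1/s}\rceil$. By \eqref{eq:approx} and \eqref{eq:contract}, outside a negligible event,
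\[
\bs\eps^\top\bs u\le C\sqrt N\,\|\bs P_{s,J}\bs\eps\|+C.
\]
The moment bounds of the third step control the contribution of the negligible event. Therefore
\[
\Delta=\E[\bs\eps^\top\bs u]\le C\sqrt N\,(n\Lambda)^{d/(2s)}\le n^{(1-a)/2+\eta/2}
\]
for large $s$. Multiplying by \eqref{eq:rel}, with $\gamma=a/2$ and $\eta/2$ in place of $\eta$, proves \eqref{eq:abs}. \qed

\end{document}
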